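\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\eps{\varepsilon}
\newcommand\Erw{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\cC{\mathcal C}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\mMT{m_{\mathrm{MT}}}
\newcommand\mone{m_{\mathrm{one}}}
\newcommand\whp{w.h.p.}
\DeclareMathOperator\tr{tr}

\begin{document}

\title{The optimal size of the second stage in group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In noiseless group testing with a known number $k\sim n^\theta$ of infected individuals among $n$, two stages attain the counting bound, whereas for $\theta>\log2/(1+\log2)$ one stage does not. We determine how many tests have to wait for the results of the others. Suppose that the first stage has $m\sim\gamma k\log n/\log^22$ tests, strictly between the counting bound and the one-stage threshold, and let $\Delta=m\log 2/k$. Optimised over all test designs, the second stage has size $\Theta(k2^{-\Delta}\log^an)$. Here $a=1$ if $\gamma>1-\theta$, and $a=\max\{2,\lfloor\theta/\gamma\rfloor-1\}$ if $\gamma<1-\theta$ and $\theta/\gamma$ is not an integer. For $a\ge3$ we also find the leading constant. If any number of further stages is allowed, we find the leading constant for all $\gamma\ne1-\theta$, and the power of the logarithm is at most two. All upper bounds are attained in polynomial time. In particular, $n^{\theta-(1-\theta)\log2+o(1)}$ adaptive tests are necessary and sufficient to close the adaptivity gap.
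\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Group testing, introduced by Dorfman \cite{Dorfman}, is the task of finding $k$ infected individuals among $n$ by pooled tests, each of which reveals whether its pool contains an infected individual. Let $k\sim n^\theta$ with $0<\theta<1$. Since a test yields one bit, any reliable procedure needs asymptotically at least
\[
\minf=\frac{1-\theta}{\log2}\,k\log n
\]
tests. This is the counting bound. If all pools are fixed in advance, the threshold is
\[
\mone=\max\left\{\frac{1-\theta}{\log2},\frac{\theta}{\log^22}\right\}k\log n,
\]
by a theorem of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL}. Hence there is an adaptivity gap for $\theta>\log2/(1+\log2)$. Following Scarlett \cite{Scarlett}, Hahn-Klimroth and Loick \cite{HL} closed it with a polynomial-time two-stage algorithm, {\tt ASPIV}. It estimates the infected set from $(1+\eps)\minf$ tests and repairs the estimate with $\Theta(k)$ more.

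This settles the number of stages, but not the amount of adaptive work. First-stage pools can be prepared in advance, while every later pool has to be assembled after results have come back. How many of these later tests are needed? In this paper we answer this question as a function of the size of the first stage, optimising over all designs for both stages.

The answer is polynomially smaller than $k$, and it has an unexpected structure. It changes form at
\[
\mMT=\frac{1-\theta}{\log^22}\,k\log n,
\]
the bound that M\'ezard and Toninelli \cite{MT} proved for a restricted class of two-stage algorithms and that {\tt ASPIV} beats. Below $\mMT$ it changes again whenever the size of the first stage passes one of $\mone/4,\mone/5,\mone/6,\dots$. These further transitions disappear if more stages are allowed.

\subsection{Results and notation}
The infected set $S$ is a uniformly random $k$-subset of a population $V$ of size $n$, and $k$ is known. A design is a bipartite graph between individuals and tests, with neighbourhoods denoted by $\partial$. An \emph{$(m,m')$-procedure} performs $m$ tests fixed in advance, followed by at most $m'$ further tests, and succeeds if it outputs $S$. It is \emph{two-stage} if the further tests depend only on the first $m$ results. Procedures may be randomised. We write \whp\ for `with probability $1-o(1)$', and logarithms without a base are natural.

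Throughout, $\theta$ and $\gamma$ are constants and the first stage lies inside the adaptivity gap:
\begin{equation}\label{eq_range}
m\sim\frac{\gamma}{\log^22}\,k\log n,\qquad (1-\theta)\log2<\gamma<\theta<1,\qquad\gamma\ne1-\theta .
\end{equation}
The values $\gamma=(1-\theta)\log2$, $1-\theta$ and $\theta$ correspond to $\minf$, $\mMT$ and $\mone$. Let
\[
\Delta=\frac{m\log2}{k},\qquad \delta=2^{-\Delta}=n^{-\gamma+o(1)},\qquad D_i=k\delta\,\frac{\Delta^i}{i!}.
\]
For a class of procedures we say that \emph{the optimal $m'$ is $\sim f$} if the following holds for every $\eps>0$. Some polynomial-time procedure in the class with $m'\le(1+\eps)f$ succeeds \whp, and every procedure in the class with $m'\le(1-\eps)f$, efficient or not, fails \whp\ We say that it is $\Theta(f)$ if the same holds with suitable positive constants in place of $1\pm\eps$. The main result is the following.

\begin{theorem}\label{thm_two}
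Assume \eqref{eq_range}. For two-stage $(m,m')$-procedures the optimal $m'$ is
\begin{enumerate}[(i)]
\item $\Theta(k2^{-\Delta}\log n)$ if $\gamma>1-\theta$;
\item $\Theta(k2^{-\Delta}\log^2n)$ if $\gamma<1-\theta$ and $\theta/\gamma<4$;
\item $\sim k2^{-\Delta}\Delta^r/r!$ if $\gamma<1-\theta$ and $r+1<\theta/\gamma<r+2$ for an integer $r\ge3$.
\end{enumerate}
\end{theorem}

Every $r\geq3$ occurs for suitable $\theta$ and $\gamma$. The next theorem shows that in case (iii) additional stages save a factor $\Theta(\log^{r-2}n)$.

\begin{theorem}\label{thm_many}
Assume \eqref{eq_range}. For arbitrary $(m,m')$-procedures the optimal $m'$ is
\[
\sim k2^{-\Delta}\log_2\frac nk\quad\text{if }\gamma>1-\theta,\qquad\qquad
\sim k2^{-\Delta}\Delta\Big(\log_2\frac nk-\Delta\Big)\quad\text{if }\gamma<1-\theta .
\]
The lower bounds hold even if the further tests are arbitrary yes/no questions about $S$.
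\end{theorem}

Letting $\gamma$ decrease to $(1-\theta)\log2$, and padding a smaller first stage with empty tests, we obtain the amount of adaptivity that the counting bound requires.

\begin{corollary}
Let $\log2/(1+\log2)<\theta<1$. For every $\eps>0$ some polynomial-time two-stage procedure succeeds \whp\ with at most $(1+\eps)\minf$ tests, at most $n^{\theta-(1-\theta)\log2}$ of them in the second stage. Conversely, every $(m,m')$-procedure with $m\le(1+o(1))\minf$ and success probability bounded away from zero has $m'\ge n^{\theta-(1-\theta)\log2-o(1)}$.
\end{corollary}

The proofs also determine the best accuracy of a single stage. From now on let
\[
j=0\ \text{ if }\gamma>1-\theta,\qquad j=1\ \text{ if }\gamma<1-\theta,\qquad L=\log n .
\]

\begin{theorem}\label{thm_err}
Assume \eqref{eq_range} and let $\eps>0$. There are a one-stage design with $m$ tests and a polynomial-time decoder that misclassifies at most $(1+\eps)D_j$ individuals \whp\ For every design with $m$ tests, every decoder misclassifies at least $(1-\eps)D_j$ individuals \whp
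\end{theorem}

The intuition is as follows. Call a test \emph{private} to an infected individual if it contains no other infected individual. In a good design about $D_i$ infected individuals have $i$ private tests. Those with none must be searched for afresh. Below $\mMT$ a positive test contains about $\delta n/k$ healthy individuals that are in no negative test, so a single private test does not identify its owner either. This explains Theorem~\ref{thm_many}.

Below $\mMT$, moreover, a test that looks private conceals a further infected individual with probability about $\delta$. If $k\delta^{r+1}$ is large, this happens in all $r$ tests of some of the $D_r$ individuals that appear to have $r$ private tests. Nothing then shows that these individuals are infected. A second stage cannot wait to learn which individuals are affected, so it must spend a test on almost each of the $D_r$.

\subsection{Related work}
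We refer to \cite{AJS} for a survey. Damaschke and Muhammad \cite{DM} reached the counting bound in four stages. The two-stage procedures of \cite{HL,Scarlett} retest every individual that the first stage declares infected, so their second stage has at least about $k$ tests. We know of no earlier determination of the optimal size of the second stage.

Our first stage adapts the spatially coupled design and the {\tt SPIV} decoder of \cite{CGHL}. The weighted score and the clean-up by expansion come from there. We use a terminated chain as in coding theory \cite{KRU}, which costs only $o(k)$ extra tests, and we continue the clean-up down to one or two private tests. McMorrow and Scarlett \cite{MS} asked whether almost all infected individuals can be found at the counting bound in polynomial time without false positives. They expected that the missed fraction can be $(k/n)^{\lambda}$ for any $\lambda<\log2$. Proposition~\ref{prop_first} confirms both for $\theta>\log2/(1+\log2)$; for the other $\theta$ exact recovery is possible \cite{CGHL}.

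Lower bounds based on individuals without private tests and on positive correlation go back to M\'ezard and Toninelli \cite{MT} and Aldridge \cite{Aldridge}, and were developed in \cite{BPS,CGHL,MS}. We start from the same inequality, but we need a description of the designs for which it is nearly tight. We combine this with a resampling step in the style of \cite{HV,MoserTardos}, and with counting arguments similar in spirit to those of \cite{ALWZ}. The Harris, Efron--Stein, Hoeffding and bounded differences inequalities and the variational formula for relative entropy can be found in \cite{BLM}.

\section{Proof of the upper bounds}

Call an individual a \emph{candidate} if all its first-stage tests are positive. Let $W_i$ be the set of infected individuals with at most $i$ private first-stage tests.

\subsection*{Stage 1: the design}
Let $d=\lceil\Delta\rceil$, $\ell=\lceil L^3\rceil$ and $M=\lfloor m/(\ell+d-1)\rfloor$. Split $V$ evenly into $V[1],\dots,V[\ell]$, and form blocks $F[1],\dots,F[\ell+d-1]$ of $M$ tests each. Every $x\in V[s]$ joins one uniformly random test in each of $F[s],\dots,F[s+d-1]$, independently.

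Put $\lambda=dk/(\ell M)$. Then $\lambda=\log2+O(1/L)$ and $d=\lambda m/k+o(1)$. The function $t\log(1-e^{-t})$ is stationary at $t=\log2$ with value $-\log^22$. Therefore
\begin{equation}\label{eq_delta}
(1-e^{-\lambda})^d\sim\delta .
\end{equation}
Each $V[s]$ contains $(1+O(k^{-1/3}))k/\ell$ infected individuals \whp\ We fix such an $S$, so that only the design is random.

\begin{lemma}\label{lem_W}
For fixed $i$ we have $|W_i|\le(1+o(1))D_i$ \whp\ Moreover, \whp\ at most $(1/2+O(1/L))M$ tests of each block are positive.
\end{lemma}

\begin{proof}
The $d$ tests of $x\in S$ are private independently, each with probability at least $e^{-\lambda}-n^{-\Omega(1)}$. By \eqref{eq_delta}, $\Erw|W_i|\le(1+o(1))D_i$.

Let $Y_z$ be the decrease of $|W_i|$ when $z$ is deleted from $S$. Resampling the tests of $z$ decreases $|W_i|$ by at most $Y_z$. Deleting $z$ affects only $z$ and those individuals that are the only other infected member of a test of $z$. Hence $Y_z\le d+1$ and $\sum_zY_z\le(d+1)|W_i|$. The Efron--Stein inequality gives $\operatorname{Var}|W_i|\le(d+1)^2\Erw|W_i|$. Since $D_i=n^{\Omega(1)}$, the first claim follows. The second follows from the bounded differences inequality.
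\end{proof}

For $h\ge1$ and $A\subset V$ let $\Gamma_h(A)$ be the set of all $x$ with at least $h$ tests that meet $A\setminus\{x\}$.

\begin{lemma}\label{lem_exp}
Let $\beta>0$ and $h=6\lceil4/\beta\rceil$. Then \whp\ $|\Gamma_h(A)|\le|A|/2$ for all $A$ with $|A|\le kn^{-\beta}$.
\end{lemma}

\begin{proof}
Let $b=h/6$ and let $B$ be a set of $u\le2kn^{-\beta}$ individuals. Expose their $du$ choices one by one. Each repeats an earlier test with probability at most $u/M$. So $|\partial B|\le(d-b)u$ has probability at most $\binom{du}{bu}(u/M)^{bu}\le n^{-2u}$, and \whp\ no such $B$ exists.

Suppose that $A$ violates the claim. Obtain $B$ as the union of $A$ and $v=\lfloor|A|/2\rfloor+1$ members of $\Gamma_h(A)$. At least $hv$ edges join $B$ to tests with two or more members of $B$. Thus $d|B|-|\partial B|\ge3bv\ge b|B|$, a contradiction.
\end{proof}

\subsection*{Stage 1: the decoder}
By \eqref{eq_range} we can fix $\zeta>0$ with $(1-4\zeta)d\ge(1+\zeta)\log(n/k)$. The substitution $v=2^t$ shows that $-\int_0^12^{t-1}\log(1-2^{-t})\,dt=1$. Hence for a large constant $w_*$ the weights $w_u=\min\{w_*,-\log(1-2^{-u/d})\}$ satisfy
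\begin{equation}\label{eq_weights}
\sum_{u=1}^d2^{u/d-1}w_u\ge(1-\zeta/2)d .
\end{equation}
The \emph{score} of $x\in V[s]$ relative to a set $A$ is the sum of the $w_u$ over all $u$ such that the test of $x$ in $F[s+u-1]$ avoids $A\cap(V[1]\cup\dots\cup V[s-1])$. Let $\Phi_u(A)$ be the set of candidates $x$ with at least $u$ tests that avoid $A\setminus\{x\}$. With a constant $h$ chosen below, the decoder runs as follows.
\begin{enumerate}[1.]
\item Start from $T_0=\emptyset$. For $s=1,\dots,\ell$ add to $T_0$ the candidates in $V[s]$ whose score relative to $T_0$ is at least $(1-3\zeta)d$.
\item Iterate $T_{t+1}=\Phi_{2h}(T_t)$ for $\lceil\log_2n\rceil$ rounds, and call the result $T^*$.
\item Return $T=T^*\cup\Phi_{j+1}(T^*)$.
\end{enumerate}

\begin{proposition}\label{prop_first}
For a suitable constant $h$, \whp
\[
S\setminus W_{3h}\subset T^*\subset S,\qquad S\setminus T\subset W_j,\qquad|T\setminus S|\le D_0n^{-\Omega(1)} .
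\]
\end{proposition}

\begin{proof}
\emph{Step 1.} Call $x$ \emph{misleading} if it is infected with score below $(1-2\zeta)d$, or a healthy candidate with score above $(1-4\zeta)d$, where the scores are relative to $S$. The $d$ summands of such a score are independent. For infected $x$ the $u$-th summand is present with probability at least $2^{u/d-1}-O(1/L)$. By \eqref{eq_weights} and Hoeffding's inequality, $x$ is misleading with probability $n^{-\Omega(1)}$.

For healthy $x$, given that the $u$-th summand is present, the corresponding test is positive with probability at most $1-2^{-u/d}+O(1/L)$. Consequently
\[
\Erw\big[e^{\text{score}}\,\mathbf 1\{x\text{ is a candidate}\}\big]\le(1+O(1/L))^d=O(1),
\]
and $x$ is misleading with probability $O((k/n)^{1+\zeta})$. So for some $0<\beta<\gamma$ there are \whp\ at most $kn^{-\beta}/2$ misleading individuals. Take $h$ from Lemma~\ref{lem_exp}.

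Let $E[s]$ be the set of errors of $T_0$ in $V[1]\cup\dots\cup V[s]$. If $x\in V[s]\setminus\Gamma_h(E[s-1])$, its scores relative to $T_0$ and to $S$ differ by at most $hw_*<\zeta d$. Thus every member of $E[s]$ is misleading or lies in $\Gamma_h(E[s-1])$. By induction, $|E[s]|\le kn^{-\beta}$ for all $s$.

\emph{Step 2.} Let $W=W_{3h}$, so $|W|\le k\delta L^{O(1)}$ \whp\ The set $W$ does not depend on the choices of healthy individuals. Each of these therefore lies in $\Gamma_h(W)$ with conditional probability at most $(d|W|/M)^h\le n^{-2}$, and \whp\ none does.

Put $E_t=(T_t\triangle S)\setminus W$. If $x\in E_{t+1}$ is infected, at least $h$ of its private tests meet $T_t\setminus S$. If $x\in E_{t+1}$ is healthy, at least $2h$ of its tests meet $S\setminus T_t\subset W\cup E_t$, and so at least $h$ meet $E_t\setminus\{x\}$. Hence $E_{t+1}\subset\Gamma_h(E_t)$, and $|E_t|$ at least halves in every round. This proves the first claim.

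\emph{Step 3.} Since $T^*\subset S$, we have $S\setminus W_j\subset\Phi_{j+1}(T^*)$. A member of $T\setminus S$ is a healthy candidate with $j+1$ tests that meet $W$. By Lemma~\ref{lem_W}, the conditional expectation of the number of these is at most
\[
n(d|W|/M)^{j+1}\,O(2^{-d})\le n\delta^{j+2}L^{O(1)}=D_0\,n^{1-\theta-(j+1)\gamma+o(1)} .
\]
Finally $(j+1)\gamma>1-\theta$, because $2\log2>1$.
\end{proof}

Together with Lemma~\ref{lem_W}, this proves the first half of Theorem~\ref{thm_err}. For Theorem~\ref{thm_two} put $i=0$, $2$ and $r$ in cases (i), (ii) and (iii) respectively. The following two sets of tests run in parallel.

\subsection*{Stage 2a: individual tests for doubtful members of $T$}
A \emph{$T$-private} test of $y\in T$ is a first-stage test whose only member of $T$ is $y$. We individually test the set $U$ of all $y\in T$ with at most $i$ such tests. Each member of $T\setminus S$ lies in private tests of at most $d$ infected individuals. Therefore \whp
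\begin{equation}\label{eq_U}
|U|\le|W_i|+(d+1)|T\setminus S|\le(1+o(1))D_i .
\end{equation}

\subsection*{Stage 2b: random pools on $V\setminus T$}
Here we use {\tt COMP} \cite{Chan}. Let $K=\lceil2D_j\rceil$, so that $|S\setminus T|\le K$ \whp\ Perform $\lceil10KL\rceil$ tests, each containing every member of $V\setminus T$ independently with probability $1/(K+1)$. A given test is negative and contains a given healthy member of $V\setminus T$ with probability at least $1/(e(K+1))$. So \whp\ all these individuals appear in negative tests, and we learn $S\setminus T$.

\begin{lemma}\label{lem_cluster}
If $\theta<(i+2)\gamma$, then \whp\ no $y\in W_{3h}$ has $i+1$ tests that meet $W_{3h}\setminus\{y\}$.
\end{lemma}

\begin{proof}
Otherwise there is a set $A\subset W_{3h}$ of size $v\le i+2$ with $u=dv-|\partial A|\ge i+1$. For a fixed $A\subset S$, a given value of $u$ has probability at most $(dv^2/M)^u$. At least $dv-2u$ tests contain exactly one member of $A$, and all but $3hv$ of them must meet $S\setminus A$. The events that different tests meet $S\setminus A$ are negatively associated \cite{DR}, and each has probability at most $1/2+O(1/L)$. So this requirement is met with conditional probability at most $4^u\delta^vL^{O(1)}$. As $k\delta\ge1$, the expected number of sets $A$ is at most
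\[
L^{O(1)}\sum_{v\le i+2}(k\delta)^v\sum_{u\ge i+1}(4dv^2/M)^u\le k\delta^{i+2}L^{O(1)}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm_two}]
The second stage has at most $(1+o(1))D_i+O(D_jL)$ tests \whp, as required; we abort if the budget is exceeded. It reveals the status of everyone in $U$ and in $V\setminus T$, and the members of $T^*$ are infected. Declare a remaining $y\in T$ infected iff one of its $T$-private tests avoids $S\setminus T$. These tests are positive, so no healthy $y$ is declared infected.

A remaining infected $y$ lies in $W_{3h}$ and has at least $i+1$ tests that are $T$-private. In cases (ii) and (iii), one of them avoids $S\setminus T\subset W_{3h}$ by Lemma~\ref{lem_cluster}. In case (i), a $T$-private test of $y$ avoids $T^*$, so all its infected members belong to $\Phi_1(T^*)\subset T$. In either event $y$ is declared infected.
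\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm_many}]
We follow Stage 1 by binary splitting, as in \cite{Hwang}. By Lemma~\ref{lem_W} and the Chernoff bound, \whp\ there are at most $L\delta n$ candidates outside $T$, and for $j=1$ each test contains at most $L\delta n/k$ candidates.

If $j=1$, repeat the following as long as possible. Pick a positive first-stage test that avoids both $T$ and the infected individuals found so far, and find an infected individual among its candidates by binary search. This takes at most $|W_1|(\log_2(\delta n/k)+O(\log L))$ tests. An undiscovered member of $S\setminus T$ now lies in $W_0$ or has a private test that meets $T\setminus S$.

So for either value of $j$ at most $(1+o(1))D_0$ members of $S\setminus T$ remain. Split the unresolved candidates outside $T$ evenly into $\lceil D_0\rceil$ groups, and exhaust each group by repeated binary search. This takes at most $(1+o(1))D_0\log_2(n/k)$ tests, which for $j=1$ is of lower order than the first step.

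Now $T\cup S$ is known. A member of $T$ is infected if it is the only member of $T\cup S$ in some first-stage test. As in \eqref{eq_U}, only $O(D_0)$ members of $T$ are left, and we test them individually.
\end{proof}

\section{Proof of the lower bounds}

All estimates in this section are uniform in the design, so we may assume that the procedure is deterministic. The first-stage tests with more than $2Ln/k$ members are all positive \whp\ A procedure can skip them and continue as if they were positive, so we assume that there are none. The design then has $O(nL^2)$ edges. Thus the set $V^\circ$ of individuals of degree at most $L^5$ has size $n-O(n/L^3)$.

Let $A\subset V$, and define private tests as if $A$ were the infected set.
\begin{itemize}
\item An individual is \emph{covered} by $A$ if all its tests meet $A$.
\item A subset $I\subset A$ is \emph{$i$-redundant} if each of its members has at most $i$ tests that avoid $A\setminus I$.
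\item A member of $A$ is \emph{$i$-fragile} if it has at most $i$ private tests, each of which contains at least $\delta n/(2kL)$ covered members of $V^\circ$.
\end{itemize}
All three properties persist when $A$ is enlarged, and subsets of $i$-redundant sets are $i$-redundant.

\begin{proposition}\label{prop_main}
Fix $i\ge0$ and let $S'$ be a uniformly random set of $k-\lceil k/L^2\rceil$ individuals. Then \whp\ $S'$ has an $i$-redundant subset of size at least $(1-o(1))D_i$, and at least $(1-o(1))D_i$ members of $S'$ are $i$-fragile.
\end{proposition}

We first derive the theorems from this proposition.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm_many} and~\ref{thm_err}]
Let $R=\delta^jn/k=n^{\Omega(1)}$. The quantity in Theorem~\ref{thm_many} equals $D_j\log_2R$. By Proposition~\ref{prop_main}, \whp\ $S$ has a $j$-redundant subset $I$ of size $s=\lfloor(1-\eps/2)D_j\rfloor$. If the procedure succeeds, then $S$ is determined by three pieces of data: the set $S\setminus I$, the at most $js$ positive tests that avoid $S\setminus I$, and the $m'$ further answers. So the success probability is at most
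\begin{equation}\label{eq_count}
o(1)+\binom nk^{-1}\binom n{k-s}\Big(\frac{em}s\Big)^{js}2^{m'}\le o(1)+2^{m'}\big(O(1)/R\big)^s .
\end{equation}
This is $o(1)$ for $m'\le(1-\eps)D_j\log_2R$.

Now suppose that a one-stage estimate $T$ has at most $(1-\eps)D_j$ errors. Then $I\cap T$ contains a set $I'$ of size $\lfloor\eps D_j/3\rfloor$. The set $S\setminus I'$ and the positive tests avoiding it determine $T$. Further, $I'$ is a subset of $T\setminus(S\setminus I')$, which has at most $2D_j$ elements. Hence \eqref{eq_count} applies with $s=|I'|$ and with $2D_j$ in place of $m'$, and again gives $o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm_two}]
Cases (i) and (ii) follow from Theorem~\ref{thm_many}. In case (iii) let $m'\le(1-\eps)D_r$. Split $S$ at random into $S'$ and a set $S''$ of size $k''=\lceil k/L^2\rceil$. Let $H$ be the set of individuals outside $S'$ that are covered by $S'$. Reveal $S'$ and $S''\setminus H$. This determines the first-stage results and hence the second-stage design.

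At most $m'$ individuals are the only member of $S'$ in some second-stage test. By Proposition~\ref{prop_main}, \whp\ we can choose a set $Y$ of at least $\eps D_r/2$ other members of $S'$ that are $r$-fragile in $S'$. We claim that \whp\ there is a $y\in Y$ all of whose private tests with respect to $S'$ meet $S''$.

We may assume that every $y\in Y$ has a private test. These tests are distinct, and each contains at least $\delta n/(3kL)=n^{\Omega(1)}$ members of $H\cap V^\circ$. Members of $V^\circ$ have degree at most $L^5$. By Hall's theorem we can therefore choose pairwise disjoint subsets of $H$ of size at least $\delta n/(4kL^6)$, one inside each of these tests. In particular $k''|H|/n\ge k\delta^2L^{-O(1)}\to\infty$. So, outside an event of probability $o(1)$, we have $|S''\cap H|\ge k''|H|/(2n)$.

Given what has been revealed, $S''\cap H$ is a uniformly random subset of $H$ of known size. It can thus be coupled to contain \whp\ a binomial random subset of $H$ of density $k''/(4n)$. The latter meets the chosen subsets independently, each with probability at least $\delta/L^9$. The claim follows because
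\[
|Y|(\delta/L^9)^r\ge n^{\theta-(r+1)\gamma-o(1)}\to\infty .
\]

For such a $y$, the sets $S$ and $S\setminus\{y\}$ give the same results in both stages. If the procedure succeeds, $S$ is therefore determined by a set of size $k-1$. The success probability is at most $o(1)+\binom n{k-1}/\binom nk=o(1)$.
\end{proof}

It remains to prove Proposition~\ref{prop_main}. We show that a design either leaves very many infected individuals without private tests, or has tests that overlap little. In the second case we start from an individual without private tests and delete $i$ of the infected individuals that share its tests.

\subsection*{Reduction to nearly extremal designs}
Let $p=(1-2L^{-2})k/n$. A \emph{sample} (of intensity $p$) contains each member of $V^\circ$ independently with probability $1-e^{-p}$. A sample can be coupled to lie inside $S'$ \whp\ So it suffices to prove the proposition with a sample in place of $S'$. We restrict all tests to $V^\circ$ and discard the empty ones.

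The \emph{mass} of a set is $p$ times its size; a sample avoids a set of mass $\mu$ with probability $e^{-\mu}$. Let $\lambda_a\le2L$ be the mass of $\partial a$, and put $\lambda_a'=\lambda_a-p$. Let $q_x$ be the probability that every test of $x$ contains a sampled individual other than $x$. By the Harris inequality,
\[
q_x\ge\pi_x:=\prod_{a\in\partial x}(1-e^{-\lambda'_a}).
\]
For a function $X$ of a sample $\rho$, the Efron--Stein inequality gives
\begin{equation}\label{eq_ES}
\operatorname{Var}X\le\Erw\sum_{z\in\rho}\big(X(\rho)-X(\rho\setminus\{z\})\big)^2 .
\end{equation}

Suppose first that $\sum_xq_x\ge n\delta L^{i+6}$. Let $X$ count the sampled individuals without private tests. As in Lemma~\ref{lem_W}, \eqref{eq_ES} yields $\operatorname{Var}X\le(L^5+1)^2\Erw X$, so $X\ge k\delta L^{i+6}/2$ \whp\ All these individuals are $i$-fragile. Let each of them point to one other sampled member of each of its tests. The digraph induced on them has out-degrees at most $L^5$, so it has an independent set of size at least $X/(2L^5+1)\ge D_i$. This set is $0$-redundant, and we are done. From now on we assume the opposite, whence
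\begin{equation}\label{eq_q}
q_x\le\delta L^{i+9}
\end{equation}
holds for all but $n/L^3$ individuals $x\in V^\circ$.

\subsection*{The structure of nearly extremal designs}
Let $\Lambda=\Delta\log2=\log(1/\delta)$. The \emph{cost} of a test $a$ is $\log^22/\lambda_a$, and $C_x$ is the total cost of the tests of $x$. Then $\sum_xC_x\le m\log^22/p=|V^\circ|\Lambda+o(n)$.

The function $-t\log(1-e^{-t})$ has a unique, non-degenerate maximum at $t=\log2$, and it tends to zero at $0$ and at $\infty$. So for some constant $c>0$,
\begin{equation}\label{eq_cost}
-\log(1-e^{-t})\le\frac{\log^22}{t}\Big(1-c\min\{1,(t-\log2)^2\}\Big)\qquad(t>0).
\end{equation}
If $C_x\le L^2$, all tests of $x$ have mass $\Omega(L^{-2})$, and replacing $\lambda_a'$ by $\lambda_a$ changes $\log\pi_x$ by $o(1)$. In that case
\begin{equation}\label{eq_pi}
-\log\pi_x\le C_x+o(1).
\end{equation}
It follows that \eqref{eq_q} implies $C_x\ge\Lambda-O(\log L)$. Summing this over a set $Y\subset V^\circ$ and over its complement gives
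\begin{equation}\label{eq_Y}
|Y|\Lambda-O(|Y|\log L)-o(n)\le\sum_{x\in Y}C_x\le|Y|\Lambda+O(n\log L).
\end{equation}
Call $x$ \emph{regular} if \eqref{eq_q} holds and $C_x\le\Lambda+L^{0.05}$. By \eqref{eq_Y} there are $O(nL^{-0.05}\log L)$ irregular individuals, and their total cost is $O(nL^{0.95}\log L)$. All tests of a regular individual have mass $\Omega(1/L)$.

Let $\eta=L^{-1/4}$ and call a test $a$ \emph{balanced} if $|\lambda_a-\log2|\le\eta$. Let $f_x(z)$ be the number of balanced tests containing both $x$ and $z$. Call $z\ne x$ \emph{close} to $x$ if $f_x(z)>L^{1/15}$; this relation is symmetric. Finally let
\[
\chi(x,y)=\sum p\,|\partial a\cap\partial b|,
\]
where the sum is over balanced tests $a\in\partial x$ and $b\in\partial y$ with $a\ne b$.

\begin{lemma}\label{lem_regular}
Let $x$ be regular. Its unbalanced tests have total cost $O(L^{0.55})$, and it has $d_x=\Delta+O(L^{3/4})$ balanced tests. The individuals close to $x$ have mass $L^{-\omega(1)}$, and $\chi(x,x)=O(L^{5/6})$.
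\end{lemma}

\begin{proof}
Both $C_x$ and $-\log\pi_x$ equal $\Lambda+O(L^{0.05})$. By \eqref{eq_cost} the unbalanced tests cost $O(L^{0.05}/\eta^2)$ in total. Each balanced test costs $\log2+O(\eta)$, which gives $d_x$. Also $\log(q_x/\pi_x)=O(L^{0.05})$.

For $0<s\le\eta$ write the sample outside $x$ as the union of independent samples of intensities $sp$ and $(1-s)p$. Let $N$ be the number of balanced tests of $x$ that the first of these meets. For balanced $a$,
\[
\frac{1-e^{-(1-s)\lambda_a'}}{1-e^{-\lambda_a'}}=e^{-s\log2+O(s\eta)},\qquad\frac1{1-e^{-(1-s)\lambda_a'}}=2+O(\eta).
\]
Apply the Harris inequality once to split off the unbalanced tests, and once more given the first sample. We obtain
\begin{equation}\label{eq_gain}
q_x/\pi_x\ge e^{-sd_x\log2-O(s\eta L)}\,\Erw\big[(2-O(\eta))^N\big].
\end{equation}
Take $s=1/L$. If the individuals close to $x$ have mass $\nu$, the right-hand side is at least $\Omega(1)(1-e^{-\nu/L})\,1.9^{L^{1/15}}$. Hence $\nu=L^{-\omega(1)}$.

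Next take $s=\eta$, and let $\mu$ be the mass of $\{z\ne x:f_x(z)\ge1\}$. Doubling the intensity of the first sample on this set has relative entropy at most $s(2\log2-1)\mu$. It raises the mean of $N$ to $2sd_x\log2-O(\eta^2L)$. By the variational formula, \eqref{eq_gain} yields
\[
\log(q_x/\pi_x)\ge\eta(2\log2-1)(d_x\log2-\mu)-O(\eta^2L).
\]
Since $\sum_{z\ne x}pf_x(z)=d_x\log2+O(\eta L)$, we conclude that $\sum_{z\ne x}p(f_x(z)-1)^+=O(L^{3/4})$. Now $\chi(x,x)=\sum_zpf_x(z)(f_x(z)-1)$. Here $x$ itself and the individuals close to it contribute $o(1)$. The others contribute $O(L^{3/4+1/15})=O(L^{5/6})$.
\end{proof}

The next lemma turns this bound into one that holds for \emph{every} pair in a large set of individuals.

\begin{lemma}\label{lem_good}
There is a set of regular individuals, called \emph{good}, such that $\chi(x,y)\le3L^{0.97}$ for all good $x,y$, and
\[
\Pi:=\sum_{y\text{ good}}p\,\pi_y\ge(1-o(1))k\delta .
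\]
\end{lemma}

\begin{proof}
Let $v_x$ be the indicator vector of the balanced tests of $x$. Put $B=\sum_{z\text{ regular}}p\,v_zv_z^\top$, and obtain $A$ from $B$ by setting the diagonal to zero. Then
\[
\tr A^2=\tr(AB)\le\sum_{z\text{ regular}}p\,\chi(z,z)=O(kL^{5/6}).
\]
Let $|A|=(A^2)^{1/2}$. The diagonal entries of $B$ are at most one, so
\[
\sum_{x\text{ regular}}p\,v_x^\top|A|v_x=\tr(|A|B)\le\tr A^2+\tr|A|\le\tr A^2+\sqrt{m\tr A^2}=O(kL^{11/12}).
\]
Further let $g_x=\sum_{z\text{ irregular}}pf_x(z)$. Then $\sum_xg_x$ is at most the number of edges between irregular individuals and balanced tests, which is $O(nL^{0.95}\log L)$.

Call a regular $x$ good if $v_x^\top|A|v_x\le L^{0.97}$ and $g_x\le L^{0.97}$. By Markov's inequality all but $o(n/\log L)$ members of $V^\circ$ are good. The lower bound in \eqref{eq_Y}, applied to the others, shows that good individuals have average cost at most $\Lambda+o(1)$. Then \eqref{eq_pi} and Jensen's inequality give the bound on $\Pi$.

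For good $x,y$, the Cauchy--Schwarz inequality in an eigenbasis of $A$ gives $v_x^\top Av_y\le L^{0.97}$. This is the contribution of the regular individuals to $\chi(x,y)$. The irregular ones contribute at most
\[
\sum_{z\text{ irregular}}p\,\frac{f_x(z)^2+f_y(z)^2}2\le\frac{g_x+\chi(x,x)+g_y+\chi(y,y)}2\le2L^{0.97}.\qedhere
\]
\end{proof}

\subsection*{Planting a cover}
Fix a good $y$, and let $\PP_y$ be the law of a sample of $V^\circ\setminus\{y\}$. Draw $\rho_0$ from $\PP_y$. Independently for each $a\in\partial y$, let $R_a$ be a sample of $\partial a\setminus\{y\}$ conditioned to be non-empty. Starting from $\rho_0$, go through the tests $a\in\partial y$ in a fixed order, and add $R_a$ whenever the current set avoids $a$. Call the result $\rho$ and its law $\QQ_y$. Then $\rho$ meets all tests of $y$.

The step for $a$ maps $\PP_y$ to $\PP_y$ conditioned on meeting $a$. It therefore increases the maximum density with respect to $\PP_y$ by a factor of at most $1/(1-e^{-\lambda'_a})$. Hence
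\begin{equation}\label{eq_density}
\pi_y\QQ_y\le\PP_y .
\end{equation}
Let $Z$ be the union of the added sets $R_a$ with $a$ unbalanced. Both $t/(e^t-1)$ and the probability that a set of mass $t$ has at most $i+1$ sampled members are $O(1/t)$. So Lemma~\ref{lem_regular} gives
\begin{equation}\label{eq_unbal}
\Erw|Z|=O(L^{0.55}),\qquad\Erw\,\#\{a\in\partial y\text{ unbalanced}:|\partial a\cap\rho|\le i+1\}=O(L^{0.55}).
\end{equation}
We will also use that a given individual lies in $\rho_0\cup\bigcup_aR_a$ with probability at most $pL^{O(1)}$, and a given pair with probability at most $p^2L^{O(1)}$.

Call $z\in\rho$ a \emph{pivot} if it satisfies three conditions: it lies in exactly one balanced test $a(z)$ of $y$; it is the only member of $\rho$ in $a(z)$; and every unbalanced test of $y$ containing $z$ has more than $i$ members in $\rho$. There are at most $d_y=O(L)$ pivots. If $J$ is a set of at most $i$ pivots, the tests of $y$ that avoid $\rho\setminus J$ are exactly the $a(z)$ with $z\in J$.

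\begin{lemma}\label{lem_pivots}
Under $\QQ_y$ the expected number of pivots is at least $(1-o(1))\Delta\log2$.
\end{lemma}

\begin{proof}
For balanced $a\in\partial y$ consider the set $\rho_0\cap\partial a$, or $R_a$ if that set is empty. This is a sample of $\partial a\setminus\{y\}$ conditioned to be non-empty. Let $\lambda_a^\circ$ be the mass of $\{z\in\partial a:f_y(z)=1\}$. The set consists of a single such $z$ with probability $(1+o(1))\lambda_a^\circ$. By Lemma~\ref{lem_regular}, $\sum_a\lambda_a^\circ\ge\sum_a\lambda_a-\chi(y,y)=(1-o(1))\Delta\log2$.

This $z$ is a pivot unless an added set $R_b$ with $b\ne a$ meets $a$, or $z$ lies in an unbalanced test of $y$ with at most $i$ members in $\rho$. We bound the expected number of tests $a$ lost in these ways. Balanced $b$ account for $O(\chi(y,y))$. Unbalanced $b$ account for at most $L^{1/15}\Erw|Z|+o(1)$, the last term coming from individuals close to $y$. The remaining possibility accounts for $O(L^{0.55})$ by \eqref{eq_unbal}. The total is $o(L)$.
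\end{proof}

\begin{lemma}\label{lem_isolated}
With $\QQ_y$-probability $1-o(1)$, every good $z\in\rho$ that shares a test with $y$ has more than $i$ private tests with respect to $\rho\cup\{y\}$.
\end{lemma}

\begin{proof}
Let $\rho^+$ consist of the members of $\rho_0\cup\bigcup_aR_a$ that share a test with $y$. The individuals sharing a test with $y$ have mass $L^{O(1)}$. By Lemma~\ref{lem_regular} and a union bound over pairs, \whp\ no good member of $\rho^+$ is close to $y$ or to another member of $\rho^+$. By \eqref{eq_unbal}, \whp\ $|Z|\le L^{0.6}$.

Fix a good $z\neq y$ that is not close to $y$. Let $N_z$ count the balanced tests of $z$ outside $\partial y$ that avoid $\rho_0\setminus\{z\}$ and all sets $R_a\setminus\{z\}$ with $a$ balanced. By Lemmas~\ref{lem_regular} and~\ref{lem_good},
\[
\Erw N_z\ge(1/2-o(1))\Delta-O(\chi(y,z))=(1/2-o(1))\Delta .
\]
Partition the union of the balanced tests of $z$ into $d_z$ parts, each inside one test. Then $N_z$ is a function of $O(L)$ independent sets, namely the balanced $R_a$ and the intersections of $\rho_0$ with these parts. Discard the individuals close to $z$ and all sets of size above $L^{1/30}$. This can only increase $N_z$, and it has an effect with probability $L^{-\omega(1)}$. Afterwards each set influences at most $L^{1/10}$ tests. The bounded differences inequality therefore shows that $N_z<\Delta/3$ has probability $L^{-\omega(1)}$.

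This probability does not increase if we condition on $z\in\rho_0$ or on $z\in R_a$. Indeed, the first event is independent of $N_z$, and the second turns $R_a\setminus\{z\}$ into an unconditioned sample, which is stochastically smaller. Summing over $z$, we find that \whp\ all good $z\in\rho^+$ have $N_z\ge\Delta/3$. The set $Z\setminus\{z\}$ meets at most $L^{0.6+1/15}=o(L)$ of the tests counted by $N_z$, and the others are private to $z$.
\end{proof}

The last lemma is the key to Theorem~\ref{thm_two}(iii). It finds many covered individuals in the private tests of $y$ without any concentration estimate for their number. The reason is that $y$ is itself nearly covered, and a typical nearly covered individual belongs to a large class of them.

\begin{lemma}\label{lem_fragile}
Let $b_y$ be the $\QQ_y$-expected number of sets $J$ of $i$ pivots such that $y$ is not $i$-fragile in $(\rho\setminus J)\cup\{y\}$. Then $\sum_{y\text{ good}}p\,\pi_yb_y=o(\Pi L^i)$.
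\end{lemma}

\begin{proof}
For $i=0$ we have $b_y=0$, so let $i\ge1$. Consider a balanced test $a$ and a set $\rho'$ that avoids it. Let $\cC(a,\rho')$ be the set of good $x\in\partial a$ such that all other tests of $x$ meet $\rho'$, and at most $L^{0.6}$ unbalanced tests of $x$ have at most $i$ members in $\rho'$. For a pivot $z$ write $\cC_z=\cC(a(z),\rho\setminus\{z\})$.

The following two events have $\QQ_y$-probability $1-o(1)$, so their failure adds only $o(L^i)$ to $b_y$.
\begin{enumerate}[(a)]
\item We have $y\in\cC_z$ for every pivot $z$. This follows from \eqref{eq_unbal}.
\item For every good $x$, at most $L/\sqrt{\log L}$ members of $\rho$ lie in two distinct balanced tests $a\in\partial y$, $b\in\partial x$. Indeed, such individuals have mass at most $\chi(x,y)\le3L^{0.97}$. So for fixed $x$ the bound fails with $\PP_y$-probability $n^{-\omega(1)}$. Now use \eqref{eq_density}, the bound $1/\pi_y=n^{O(1)}$ and a union bound over $x$.
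\end{enumerate}

Call a pivot $z$ \emph{poor} if $y\in\cC_z$ and $|\cC_z|<\delta/(pL)$. For $\rho'=\rho\setminus\{z\}$, \eqref{eq_density} gives $\pi_y\QQ_y(\rho)\le2p\,\PP(\rho')$, where $\PP$ is the law of a sample of $V^\circ$. Given $a=a(z)$ and $\rho'$, there are at most $1/p$ choices of $z$, and fewer than $\delta/(pL)$ choices of $y$ for which $z$ is poor. Summing over $a$ and $\rho'$ yields
\[
\sum_{y\text{ good}}p\,\pi_y\,\Erw_{\QQ_y}\#\{\text{poor pivots}\}\le2m\delta/L=O(\Pi).
\]
So the sets $J$ that contain a poor pivot contribute $O(\Pi L^{i-1})$.

Assume (a) and (b), and let $z$ be a pivot that is not poor. Say that another pivot \emph{endangers} $x\in\cC_z$ if it lies in a balanced test of $x$ outside $\partial y$, or in an unbalanced test of $x$ with at most $i$ members in $\rho\setminus\{z\}$. Each $x\in\cC_z$ is endangered by at most $L/\sqrt{\log L}+iL^{0.6}=o(L)$ pivots. Hence only $o(L)$ pivots endanger more than a $1/(2i)$ fraction of $\cC_z$.

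Apart from $o(L^i)$ exceptions, a set $J$ without poor pivots therefore has the following property. For each $z\in J$, at least half of the $x\in\cC_z$ are endangered by no member of $J\setminus\{z\}$. Every test of such an $x$ contains $y$ or meets $\rho\setminus J$. Thus each private test $a(z)$ of $y$ contains at least $\delta/(2pL)\ge\delta n/(2kL)$ covered members of $V^\circ$, and $y$ is $i$-fragile.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_main}]
For good $y$ and $\rho'\subset V^\circ\setminus\{y\}$ define the weight
\[
\phi_y(\rho')=\frac{\pi_y}{(\log2+2\eta)^i\,\PP_y(\rho')}\sum_{(\rho,J)}\QQ_y(\rho),
\]
where the sum is over all $\rho$ and all sets $J$ of $i$ pivots of $\rho$ with $\rho\setminus J=\rho'$. The weight vanishes unless exactly $i$ tests of $y$ avoid $\rho'$, all of them balanced. In that case $J$ consists of one member of each, so there are at most $((\log2+\eta)/p)^i$ non-zero terms. By \eqref{eq_density} each satisfies $\pi_y\QQ_y(\rho)\le(e^p-1)^i\PP_y(\rho')$. Hence $0\le\phi_y\le1$. Moreover, $\phi_y$ depends only on the individuals that share a test with $y$, since the others are an independent sample under both $\PP_y$ and $\QQ_y$.

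Now let $\tau$ be a sample of $V^\circ$, and put $X=\sum_{y\in\tau\text{ good}}\phi_y(\tau\setminus\{y\})$. By Lemma~\ref{lem_pivots} and convexity, the $\QQ_y$-expected number of sets of $i$ pivots is at least $(1-o(1))(\Delta\log2)^i/i!$. With Lemma~\ref{lem_good} we get
\begin{equation}\label{eq_EX}
\Erw X\ge(1-o(1))\,\Pi\Delta^i/i!\ge(1-o(1))D_i .
\end{equation}

To bound the variance, let $W$ be the set of good members of $\tau$ with at most $i$ private tests. For a good $y$ there are $L^{O(1)}$ possible sets of private tests. For each of them, the Harris inequality shows that all other tests of $y$ meet $\tau\setminus\{y\}$ with probability at most $O(L^i)q_y$. So $\Erw|W|\le k\delta L^{O(1)}$ by \eqref{eq_q}. With probability $1-n^{-\omega(1)}$ no test has more than $L^2$ sampled members, and then each sampled individual shares tests with at most $L^7$ others. Deleting $z$ from $\tau$ changes the summand of $y$ only if $y\in W$ and $y$ equals $z$ or shares a test with it. Hence \eqref{eq_ES} gives $\operatorname{Var}X\le k\delta L^{O(1)}$, and $X\sim\Erw X$ \whp

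Discard each good $y\in\tau$ that is not $i$-fragile or that shares a test with another member of $W$. Deleting pivots destroys no private test of the remaining individuals. So by Lemmas~\ref{lem_isolated} and~\ref{lem_fragile} and the definition of $\phi_y$, the discarded individuals have expected total weight $o(\Pi L^i)=o(\Erw X)$. All weights are at most one. By \eqref{eq_EX}, \whp\ at least $(1-o(1))D_i$ individuals of positive weight remain. They are $i$-fragile, they lie in $W$, and no two of them share a test. In particular they form an $i$-redundant set.
\end{proof}

\section{Concluding remarks}
The M\'ezard--Toninelli bound does not limit the total number of tests of general two-stage algorithms \cite{HL,Scarlett}. Our results show that it nevertheless marks a transition for all of them. Above $\mMT$, the adaptive work consists essentially of finding the infected individuals that the first stage missed. Below $\mMT$, a second stage must also confirm individuals that the first stage has most likely classified correctly. When $\theta/\gamma>4$ this confirmation dominates the cost, because it cannot be pooled. Near the counting bound this happens for $\theta>4\log2/(1+4\log2)\approx0.735$.

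Three questions remain open. We have not found the leading constants in cases (i) and (ii) of Theorem~\ref{thm_two}. At the transition points $\gamma=1-\theta$ and $\theta/\gamma\in\{4,5,\dots\}$, monotonicity in $m$ shows that the optimal second stage has size $n^{\theta-\gamma+o(1)}$, but we do not determine the logarithmic factor. Finally, our two-stage results do not cover first stages smaller than $\minf$.

\end{document}
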